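\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Hk}{\mathcal{H}_k}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\Res}{\operatorname{Res}}
\newcommand{\dc}{d_{\mathrm{cong}}}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}

\title{On the Injectivity of the Expected Persistence Diagram\\ under Generic Gaussian Mixtures with Many Scales}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A finite point cloud in $\R^d$ is in general not determined by its persistence diagrams. We show that averaging over a suitable random perturbation removes this ambiguity. Perturb the points independently by a known mixture of $K$ centered isotropic Gaussians, and fix one homological degree $0\le q\le d-1$ of the ball model filtration. If $K\ge(n+1)(2nd+3)^2$, then for almost every choice of mixture weights and variances, the expected persistence diagram determines \emph{every} cloud of between $q+2$ and $n$ points up to isometry and relabeling. The expected Betti curve already suffices, and so does the expectation of the persistence weighted Gaussian kernel vector, for the usual weights or for one that keeps only the bars near the origin. The noise can be arbitrarily small, and one countable mixture works for all sizes at once. More strongly, for that mixture the expected diagrams of non-congruent clouds of at least $q+2$ points are linearly independent. We deduce a H\"older inverse stability theorem on bounded sets of clouds. No noise of bounded support has these properties. The case of a single Gaussian remains open.
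\end{abstract}

\section{Introduction}

The persistence diagram of a finite subset of $\R^d$ records when the holes in a growing union of balls appear and disappear. It does not change when the set is moved by an isometry or its points are relabeled. It also forgets much more than that. Three points forming an obtuse angle have the same diagrams whatever the angle is, provided that the two short sides are kept fixed \cite{OS20}. In degree $0$, the diagram of $n$ points consists of only $n-1$ numbers.

Kusano \cite{Ku18} studied the \emph{expectation} of a random diagram through the persistence weighted kernel (PWK) of \cite{KFH18}. One of the main models in that paper is a fixed point set, such as a lattice, whose points are displaced by independent noise. Kusano proved that the expected PWK vector can be estimated from samples, and that it is a Lipschitz function of the distribution of the points. To draw conclusions about the points from this expectation, one needs a statement in the opposite direction. This leads to our question: \emph{does the expected diagram of a perturbed cloud determine the cloud?}

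One might expect noise and averaging to lose further information. We prove that, for suitable noise, they restore everything that the diagram had lost.

Let $\gamma_v$ be the density of $\mathcal N(0,vI_d)$. We perturb a cloud $x=(x_1,\dots,x_n)$ to $Y=(x_1+\xi_1,\dots,x_n+\xi_n)$, where the $\xi_i$ are independent with a common known density
\begin{equation}\label{eq:mixture}
\phi=\frac{\sum_j a_j\gamma_{v_j}}{\sum_j a_j},\qquad a_j,v_j>0 .
\end{equation}
This is Gaussian noise whose variance is drawn afresh for each point. Only the diagram of $Y$ in one degree $q$ is observed. The labels of the points and the variances that were drawn are not. Two clouds are \emph{congruent} if they differ by an isometry and a relabeling.

\subsection*{Contributions}
Let $d\ge1$ and $0\le q\le d-1$.

(1) Let $n\ge q+2$ and $s\ge2$, and let \eqref{eq:mixture} have at least $(n+1)(s(nd+1)+1)^2$ components. For almost all weights and variances, the expected Betti curves of any $s$ pairwise non-congruent clouds of between $q+2$ and $n$ points are linearly independent (Theorem \ref{thm:main}). For $s=2$ this makes the expected diagram a complete invariant. The genericity concerns only the noise: the clouds may be symmetric, may lie in a subspace, and may have repeated points. The variances may be confined to any interval, however short. A randomly chosen countable mixture works for all $n$ and $s$ simultaneously.

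(2) For these noise laws, the same holds for the expected PWK vector with a Gaussian kernel (Theorem \ref{thm:pwk}). The admissible weights include the three used in \cite{Ku18}. They also include weights that keep only the bars dying before a given time, and weights that keep only the long bars. It follows that the expectation determines the law, up to congruence, of a random cloud with boundedly many possible shapes.

(3) For these noise laws, the congruence distance between two clouds of the same size in a bounded set is at most a constant times a power of the distance between their expected PWK vectors (Theorem \ref{thm:holder}). In our model this is a converse to the stability theorem of \cite{Ku18}. The cloud can therefore be estimated from independent noisy diagrams at a polynomial rate. The exponent and the constants are not explicit.

Some assumption on the noise is needed, since no noise of bounded support gives injectivity (Example \ref{ex:bounded}). We do not know whether a single Gaussian does.

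The proof has two parts. First we let each point have its own variance and look at a very large radius. The most likely way to create a topological feature is then to send the noisiest point one way and all the others, together, the opposite way. The probability of this event encodes a random one-dimensional projection of the \emph{whole} cloud, which determines the cloud. This separates any given pair of clouds by some noise. The second part finds one noise that separates all pairs. By repeating the asymptotic analysis at widely separated scales, we show that the mixtures confusing a given pair have arbitrarily high codimension. A dimension count then applies.

\subsection*{Related work}
Inverse problems for persistence are surveyed in \cite{OS20}, and large families of clouds with equal diagrams in degree $1$ are constructed in \cite{SK24}. The closest work on our question is \cite{BHLLT24}. It proves that a generic cloud is identifiable from its Vietoris--Rips barcodes when an associated graph is globally rigid, and it characterizes local identifiability from \v Cech barcodes by a rigidity condition. Injectivity is also known for large indexed families of diagrams, with one diagram for each direction \cite{TMB14} or for each small labeled subset \cite{SWB21}. We use one expected diagram in one degree, with no indexing and no genericity or rigidity assumption on the cloud. Complete invariants of clouds that do not use persistence can be found in \cite{WK23,DG25}.

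Expected diagrams were studied in \cite{CD19}. Averaging over random perturbations was proposed in \cite{BBW20} as a way to stabilize persistence computations. In the thermodynamic limit, expected Betti and Euler curves retain only limited information about a sampling density \cite{VFKS20,FH24}. That short bars carry geometric information was observed in \cite{Ku18} and \cite{BHPW20}. The distribution of pairwise distances determines a generic cloud \cite{BK04}, and also a mixture of unit Gaussians with generic means \cite{BKW21}, but it does not determine every cloud.

We borrow two ideas. Recovering a Gram matrix from projections in unknown random directions is in the spirit of \cite{Pa09}, and our Lemma \ref{lem:projection} is the usual identifiability argument for Gaussian mixtures \cite{YS68}. The dimension count in Lemma \ref{lem:dimension} is that of \cite{So02}; see also \cite{DG25}.

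\subsection*{Organization}
Section \ref{sec:prelim} fixes notation and collects the tools. Section \ref{sec:tail} computes expected Betti numbers at a large radius, and Section \ref{sec:injective} proves the main theorem. Section \ref{sec:pwk} treats the PWK vector and inverse stability. Section \ref{sec:examples} gives two examples.

\section{Preliminaries}\label{sec:prelim}

\subsection{Persistence diagrams of perturbed clouds}
Fix $d\ge1$, $0\le q\le d-1$, and a coefficient field. A \emph{cloud of size $n$} is an element of $(\R^d)^n$. For two clouds of the same size, put
\[
\dc(x,x')=\min_{g,\pi}\Big(\sum_{i=1}^n|x_i-gx'_{\pi(i)}|^2\Big)^{1/2},
\]
where $g$ runs over the isometries of $\R^d$ and $\pi$ over the permutations. Two clouds are congruent if they have the same size and this pseudometric vanishes.

Let $B(y;r)$ be the union of the closed balls of radius $r$ about the points of $y$. Let $D(y)$ be the persistence diagram of this filtration in \emph{reduced} homology of degree $q$. Thus for $q=0$ we omit the infinite bar. The diagram is a finite multiset in $\{z\in\R^2:0\le z_1<z_2\}$, and it depends measurably on $y$. The Betti number is
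\[
\beta(y;r)=\dim\widetilde H_q(B(y;r))=\#\{z\in D(y):z_1\le r<z_2\}.
\]
By the nerve theorem, $D(y)$ has at most $2^n$ points, and it is empty if $n\le q+1$. This is why we consider sizes $n\ge q+2$. All death times are at most $\max_i|y_i|$. Congruent clouds have the same diagram, and $D(ty)=tD(y)$ for $t>0$.

A \emph{Gaussian combination} is a function $\phi=\int\gamma_v\,\kappa(dv)$, where $\kappa$ is a finite signed measure with compact support in $(0,\infty)$. It is a \emph{scale mixture} if $\kappa$ is a probability measure. Given a scale mixture $\phi$ and a cloud $x$, let $Y$ be the perturbed cloud. The \emph{expected diagram} and the \emph{expected Betti curve} are
\[
\rho_x(A)=\E[\#(D(Y)\cap A)],\qquad \bar\beta_x(r)=\E[\beta(Y;r)]\quad(r>0).
\]
Both depend only on the congruence class of $x$, and $\bar\beta_x$ is a linear function of $\rho_x$.

\begin{definition}
A scale mixture is \emph{$(n,s)$-separating} if, for any family of at most $s$ pairwise non-congruent clouds with sizes between $q+2$ and $n$, the expected Betti curves are linearly independent.
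\end{definition}

We will need to give different noise to different points. For $\phi_1,\dots,\phi_n\in L^1(\R^d;\C)$, define the symmetric multilinear form
\begin{equation}\label{eq:F}
F_x(\phi_1,\dots,\phi_n;r)=\frac1{n!}\sum_\pi\int\beta(y;r)\prod_{i=1}^n\phi_i(y_i-x_{\pi(i)})\,dy .
\end{equation}
We write $F_x(\phi;r)$ for $F_x(\phi,\dots,\phi;r)$, and do the same for other multilinear forms. For a scale mixture $\phi$ we have $F_x(\phi;r)=\bar\beta_x(r)$.

\subsection{Persistence weighted kernel}
Let $k(z,z')=\exp(-|z-z'|^2/2\sigma^2)$ be a Gaussian kernel on $\R^2$, with reproducing kernel Hilbert space $\Hk$. Let $w$ be a Borel function on $\R^2$ of at most polynomial growth. The PWK vector \cite{KFH18} of a diagram is $V(D)=\sum_{z\in D}w(z)k(\cdot,z)$. For clouds of a given size, $\norm{V(D(y))}_{\Hk}$ grows at most polynomially in $y$. Hence $V(D(Y))$ has moments of all orders, and its expectation is
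\[
\overline V(x)=\E[V(D(Y))]=\int w(z)k(\cdot,z)\,\rho_x(dz)\in\Hk .
\]

\subsection{Analytic functions and sets}

\begin{lemma}\label{lem:analytic}
Let $G:(\R^d)^n\to\R$ be a Borel function of at most polynomial growth. Then
\[
(x,v,t)\longmapsto\int G(y/t)\prod_{i=1}^n\gamma_{v_i}(y_i-x_i)\,dy
\]
is real analytic on $(\R^d)^n\times(0,\infty)^n\times(0,\infty)$. If the $\gamma_{v_i}$ are replaced by fixed Gaussian combinations, the integral is real analytic in $(x,t)$.
\end{lemma}

\begin{proof}
After the substitution $y=tu$, the integrand is $t^{nd}G(u)\prod_i\gamma_{v_i}(tu_i-x_i)$. On a small complex neighborhood of any real value of $(x,v,t)$, it is holomorphic in these parameters and bounded by $C|G(u)|e^{-c|u|^2}$ with $c>0$. So the integral is holomorphic there. The second statement follows by integrating over a compact set of values of $v$.
\end{proof}

Since $\beta(y;r)=\beta(y/r;1)$, the function $F_x(\gamma_{v_1},\dots,\gamma_{v_n};r)$ is analytic in $(x,v,r)$.

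The common zero set of finitely many real analytic functions is a countable union of smooth submanifolds \cite{BM88}. Its dimension is the largest dimension of these submanifolds, and equals its Hausdorff dimension.

\begin{lemma}\label{lem:dimension}
Let $\Theta\subset\R^p$ and $\Omega\subset\R^N$ be open.
\begin{enumerate}
\item[(a)] Let $Z\subset\Theta\times\Omega$ be the common zero set of finitely many real analytic functions. If every nonempty fiber $\{\omega:(\theta,\omega)\in Z\}$ has dimension less than $N-p$, then the projection of $Z$ to $\Omega$ has measure zero.
\item[(b)] Let $\Omega$ be connected. Let $f$ be real analytic on $\Theta\times\Omega$, with $f(\theta,\cdot)\not\equiv0$ for every $\theta$. Then for almost every $(\omega_1,\dots,\omega_{p+1})\in\Omega^{p+1}$, each $\theta\in\Theta$ satisfies $f(\theta,\omega_i)\neq0$ for some $i$.
\end{enumerate}
\end{lemma}

\begin{proof}
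(a) Let $S\subset Z$ be a submanifold. Near a point where the projection $S\to\Theta$ has maximal rank, its fibers are submanifolds of dimension at least $\dim S-p$. Hence $\dim S<N$, and the image of $S$ in $\Omega$ has measure zero.

(b) Apply (a) to the subset of $\Theta\times\Omega^{p+1}$ on which all the $f(\theta,\omega_i)$ vanish. Each fiber is a product of $p+1$ analytic sets of dimension at most $N-1$, so it has codimension at least $p+1$.
\end{proof}

We also use two facts about a system of $h$ polynomials of degree at most $n$ in $h$ variables. First, there is a polynomial in the coefficients of their homogeneous parts of degree $n$, the \emph{resultant}, which vanishes if and only if these parts have a common zero in $\C^h\setminus\{0\}$ \cite[Chapter 3]{CLO05}. Second, if the resultant is nonzero, then the system has finitely many complex solutions. Indeed, its solution set is then a bounded complex algebraic set.

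\section{Expected Betti numbers at a large radius}\label{sec:tail}

\subsection{The cheapest cloud with a topological feature}
Let $n\ge q+2$. For $m=(m_1,\dots,m_n)\in(0,\infty)^n$, put
\[
I_m(y)=\frac12\sum_{i=1}^nm_i|y_i|^2,\qquad
I_*(m)=2\underline m\Big(1-\frac{\underline m}{m_1+\dots+m_n}\Big),\quad\text{where }\underline m=\min_im_i .
\]
The $m_i$ will be inverse variances, so $I_m$ is the Gaussian cost of a configuration. Consider the closed set
\[
\mathcal K=\{y\in(\R^d)^n:\text{some }c\in\conv(y)\text{ satisfies }|y_i-c|\ge1\text{ for all }i\}.
\]

\begin{lemma}\label{lem:cheapest}
\leavevmode
\begin{enumerate}
\item[(a)] If $\beta(y;1)>0$, then $y\in\mathcal K$.
\item[(b)] We have $I_m\ge I_*(m)$ on $\mathcal K$.
\item[(c)] Suppose that $m_1<m_j$ for all $j\ge2$, and put $a_*=2m_1/(m_1+\dots+m_n)$. Then equality holds in (b) exactly on
\[
\mathcal M=\big\{(-(2-a_*)e,\ a_*e,\dots,a_*e):e\in S^{d-1}\big\}.
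\]
Every neighborhood of a point of $\mathcal M$ contains a nonempty open set on which $\beta(\cdot;1)\ge1$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The nearest point projection onto $\conv(y)$ does not increase the distance to any $y_i$. If $\conv(y)\subset B(y;1)$, the straight line homotopy to this projection is therefore a deformation retraction of $B(y;1)$ onto $\conv(y)$, and $\beta(y;1)=0$.

(b) We may assume that $m_1=\underline m$. Write $c=\sum_i\alpha_iy_i$ as a convex combination, and put
\[
S=\sum_i\alpha_i|y_i-c|^2,\qquad \alpha=\max\{\tfrac12,\alpha_1,\dots,\alpha_n\}.
\]
We have $\alpha<1$, because $c$ is none of the $y_i$. We claim that
\begin{equation}\label{eq:S}
S\ge4\alpha-1 .
\end{equation}
If $\alpha=1/2$, this says $S\ge1$, which is clear. Otherwise $\alpha=\alpha_i$ for some $i$, and the Cauchy--Schwarz inequality gives
\[
\alpha^2\le\alpha^2|y_i-c|^2=\Big|\sum_{j\ne i}\alpha_j(y_j-c)\Big|^2\le(1-\alpha)\sum_{j\ne i}\alpha_j|y_j-c|^2 .
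\]
Hence $S\ge\alpha+\alpha^2/(1-\alpha)=\alpha/(1-\alpha)\ge4\alpha-1$.

Let $\tau=\min\{|c|,1\}$ and $a=1-\tau$. Then $|y_i|\ge a$, so $b_i=|y_i|^2-a^2\ge0$. Using $\sum_i\alpha_i|y_i|^2=S+|c|^2$ and \eqref{eq:S}, we obtain
\[
\alpha\sum_ib_i\ \ge\ \sum_i\alpha_ib_i\ \ge\ S+\tau^2-a^2\ =\ S-1+2\tau\ \ge\ 4\alpha-2+2\tau\ \ge\ 4\alpha\tau .
\]
The last step is $(4\alpha-2)(1-\tau)\ge0$. Thus $\sum_ib_i\ge4(1-a)$. With $\Sigma=m_1+\dots+m_n$, it follows that
\begin{equation}\label{eq:chain}
2I_m(y)=\Sigma a^2+\sum_im_ib_i\ \ge\ \Sigma a^2+4m_1(1-a)=2I_*(m)+\Sigma\Big(a-\frac{2m_1}{\Sigma}\Big)^2 .
\end{equation}

(c) If $I_m(y)=I_*(m)$, then \eqref{eq:chain} forces $a=a_*\in(0,1)$, $b_j=0$ for $j\ge2$, and $b_1=4(1-a_*)$. In particular $c=-(1-a_*)e$ for a unit vector $e$. For $j\ge2$, the conditions $|y_j|=a_*$ and $|y_j-c|\ge1$ give $y_j=a_*e$. Finally, $|y_1|=2-a_*$ and $c$ lies on the segment from $a_*e$ to $y_1$, so $y_1=-(2-a_*)e$. Conversely, these clouds lie in $\mathcal K$ and have cost $I_*(m)$.

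For the last statement we may apply an isometry, so it suffices to work near $(-e,e,\dots,e)$. If $q=0$, take a small neighborhood of $t(-e,e,\dots,e)$ with $t$ slightly larger than $1$.

Let $q\ge1$. Since $q\le d-1$, there are unit vectors $u_0,\dots,u_q$ orthogonal to $e$ that form a regular $q$-simplex centered at $0$. For a small $\eta>0$, consider the $q+2$ points
\[
-te,\qquad t(e\cos\eta+u_l\sin\eta)\quad(0\le l\le q).
\]
They are affinely independent, they have norm $t$, and the origin is in the relative interior of their convex hull. So their smallest enclosing ball has radius $t$, and that of every proper subset has a smaller radius. Take $t>1$ so close to $1$ that these smaller radii are less than $1$. The nerve of the unit balls is then the boundary of a $(q+1)$-simplex. Repeat the last point to obtain a cloud $y$ of size $n$. Then $\beta(y;1)=1$. No subset of $y$ has enclosing radius exactly $1$, so the nerve is constant near $y$. As $\eta\to0$ and $t\to1$, the cloud $y$ tends to $(-e,e,\dots,e)$.
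\end{proof}

\subsection{Asymptotics}
For a cloud $x$ of size $n$ and $\lambda=(\lambda_2,\dots,\lambda_n)\in\C^{n-1}$, define
\[
\Lambda_x(\lambda)=\frac1{n!}\sum_\pi\int_{S^{d-1}}\exp\Big(\sum_{j=2}^n\lambda_j\,e\cdot(x_{\pi(j)}-x_{\pi(1)})\Big)\,de ,
\]
where $de$ is the uniform probability measure. This is the Laplace transform of the projection of $x$ to a random line, taken in random order and up to translation.

\begin{proposition}\label{prop:asymptotics}
Fix a cloud $x$ of size $n\ge q+2$ and $m\in(0,\infty)^n$, and let $R\to\infty$.
\begin{enumerate}
\item[(a)] Uniformly in $0<v_i\le R/m_i$, we have
$0\le F_x(\gamma_{v_1},\dots,\gamma_{v_n};R)\le e^{-R(I_*(m)+o(1))}$.
\item[(b)] Suppose that $m_1<m_j$ for all $j\ge2$, and put $\lambda(m)=(a_*m_2,\dots,a_*m_n)$. Then
\[
F_x(\gamma_{R/m_1},\dots,\gamma_{R/m_n};R)=Z_R\big(\Lambda_x(\lambda(m))+o(1)\big),
\]
where $Z_R$ does not depend on $x$, and $Z_R\ge e^{-R(I_*(m)+o(1))}$.
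\end{enumerate}
\end{proposition}

\begin{proof}
It suffices to treat the term of \eqref{eq:F} in which $\pi$ is the identity, and then to average over the relabelings of $x$.

(a) Write $Y_i=x_i+\sqrt{v_i}\,W_i$, where $W$ is standard Gaussian in $\R^{nd}$. If $\beta(Y;R)>0$, then Lemma \ref{lem:cheapest} and the triangle inequality for the norm $\sqrt{2I_m}$ give
\[
\sqrt{2I_*(m)}\le\sqrt{2I_m(Y/R)}\le R^{-1}\sqrt{2I_m(x)}+R^{-1/2}|W| .
\]
The claim follows from $\beta\le2^n$ and the Gaussian tail bound for $|W|$.

(b) Substitute $y=Ru$ and use the identity
\[
R^d\gamma_{R/m_i}(Ru_i-x_i)=\Big(\frac{Rm_i}{2\pi}\Big)^{d/2}\exp\Big(-\frac{Rm_i|u_i|^2}2+m_iu_i\cdot x_i-\frac{m_i|x_i|^2}{2R}\Big).
\]
Put $J_R=\int\beta(u;1)e^{-RI_m(u)}du$ and $Z_R=J_R\prod_i(Rm_i/2\pi)^{d/2}$. The term in question equals
\[
Z_R\,e^{-I_m(x)/R}\,\frac1{J_R}\int H(u)\,\beta(u;1)e^{-RI_m(u)}du,
\qquad H(u)=\int_{O(d)}\exp\Big(\sum_im_i\,(gu_i)\cdot x_i\Big)dg .
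\]
Here we have averaged over $O(d)$, which preserves both $\beta$ and $I_m$.

By Lemma \ref{lem:cheapest}(c), for each $\varepsilon>0$ there is $c_\varepsilon>0$ with $J_R\ge c_\varepsilon e^{-R(I_*(m)+\varepsilon)}$. This gives the bound on $Z_R$. Let $U$ be an open neighborhood of $\mathcal M$. Since $I_m$ is proper and $\mathcal K$ is closed, there is $\varepsilon>0$ such that $I_m\ge I_*(m)+2\varepsilon$ on $\mathcal K\setminus U$. By Lemma \ref{lem:cheapest}(a), for $R\ge1$,
\[
\int_{U^c}(1+H)\,\beta(u;1)e^{-RI_m}du\le2^ne^{-(R-1)(I_*(m)+2\varepsilon)}\int(1+H)e^{-I_m}du=o(J_R).
\]
The function $H$ is continuous. Because $m_1(2-a_*)=\sum_{j\ge2}a_*m_j$, it takes on $\mathcal M$ the constant value
\[
\int_{S^{d-1}}\exp\Big(\sum_{j\ge2}a_*m_j\,e\cdot(x_j-x_1)\Big)de .
\]
Letting $U$ shrink to $\mathcal M$ shows that the normalized integral tends to this value.
\end{proof}

\begin{lemma}\label{lem:projection}
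If $x^1,\dots,x^s$ are pairwise non-congruent clouds of size $n$, then $\Lambda_{x^1},\dots,\Lambda_{x^s}$ are linearly independent on every nonempty open subset of $\R^{n-1}$.
\end{lemma}

\begin{proof}
These functions are entire, so a relation $\sum_lc_l\Lambda_{x^l}=0$ on such a set holds on all of $\C^{n-1}$. Evaluate it at $\sqrt{-1}\,T\lambda$ with $\lambda$ real, and average over $T$ distributed as the length of a standard Gaussian vector in $\R^d$. This gives
\[
\sum_lc_l\sum_\pi\exp\big(-\tfrac12\lambda^{\mathsf T}A_{l,\pi}\lambda\big)=0\qquad(\lambda\in\R^{n-1}),
\]
where $A_{l,\pi}$ is the Gram matrix of the vectors $x^l_{\pi(j)}-x^l_{\pi(1)}$, $2\le j\le n$. Exponentials of finitely many distinct quadratic forms are linearly independent, as one sees by restricting to a line on which the forms are still distinct. An equality $A_{l,\pi}=A_{l',\pi'}$ implies that $x^l$ and $x^{l'}$ are congruent, and hence that $l=l'$. So every $c_l$ is zero.
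\end{proof}

\section{Injectivity of the expectation}\label{sec:injective}

We first parametrize the linear relations that have to be excluded. Fix sizes $n_1,\dots,n_s\ge q+2$, and put $n=\max_ln_l$. Let $\Theta$ be the set of all
\[
\theta=(x^1,\dots,x^s,c_1,\dots,c_s),
\]
where the $x^l$ are pairwise non-congruent clouds of sizes $n_l$ and the $c_l$ are nonzero real numbers. It is an open subset of $\R^p$, where $p=s+d\sum_ln_l$. Define
\[
P_\theta(\phi;r)=\sum_{l=1}^sc_l\Big(\int\phi\Big)^{n-n_l}F_{x^l}(\phi;r).
\]
This is a homogeneous polynomial of degree $n$ in $\phi$. For a scale mixture it equals $\sum_lc_l\bar\beta_{x^l}(r)$.

\subsection{Many independent equations}
The next proposition shows that, for fixed $\theta$, the identity $P_\theta(\phi;\cdot)\equiv0$ imposes arbitrarily many independent conditions on $\phi$.

\begin{proposition}\label{prop:many}
Let $\theta\in\Theta$ and $h\ge1$. There are radii $r_1,\dots,r_h>0$ and functions $\psi_1,\dots,\psi_h$, each a real linear combination of $n+1$ Gaussians $\gamma_v$, such that the system
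\[
P_\theta(t_1\psi_1+\dots+t_h\psi_h;\,r_j)=0\qquad(1\le j\le h)
\]
has no solution $t\in\C^h\setminus\{0\}$.
\end{proposition}

\begin{proof}
All the $\psi_j$ will have integral zero. On such functions, $P_\theta$ is the diagonal of the symmetric $n$-linear form
\[
G=\sum_{l:\,n_l=n}c_lF_{x^l}.
\]

\emph{Step 1: one scale.} Fix $m_1\in(1,1+\frac1{2n})$, and let $m_2,\dots,m_n$ vary in $(m_1,1+\frac1{2n})$. The map $(m_2,\dots,m_n)\mapsto\lambda(m)$ is continuous. It is injective, because the sum of the coordinates of $\lambda(m)$ is $m_1(2-a_*)$ and so determines $a_*$. Its image is therefore open. By Lemma \ref{lem:projection}, we can fix $m$ in this range with $\sum_{l:\,n_l=n}c_l\Lambda_{x^l}(\lambda(m))\ne0$. Write $I=I_*(m)$. Then
\[
I<2\Big(1+\frac1{2n}\Big)\Big(1-\frac1{n(1+\frac1{2n})}\Big)=2-\frac1n ,
\]
and Proposition \ref{prop:asymptotics}(b) gives
\[
|G(\gamma_{R/m_1},\dots,\gamma_{R/m_n};R)|\ge e^{-R(I+o(1))}.
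\]
The polarization identity reads
\[
G(\phi_1,\dots,\phi_n;R)=\frac1{2^nn!}\sum_{\epsilon\in\{\pm1\}^n}\epsilon_1\cdots\epsilon_n\,G\Big(\sum_i\epsilon_i\phi_i;R\Big).
\]
So there are signs $\epsilon_i$, depending on $R$, with $|G(\sum_i\epsilon_i\gamma_{R/m_i};R)|\ge e^{-R(I+o(1))}$.

On the other hand, $I_*(2n,1,\dots,1)=2-\frac2{3n-1}\ge2-\frac1n$. Proposition \ref{prop:asymptotics}(a) therefore gives
\begin{equation}\label{eq:cross}
|G(\gamma_{v_1},\dots,\gamma_{v_n};R)|\le e^{-R(2-1/n+o(1))}\qquad\text{if }\max_iv_i\le R\text{ and }\min_iv_i\le\frac R{2n}.
\end{equation}
Define
\[
\psi^R=\sum_{i=1}^n\epsilon_i\big(\gamma_{R/m_i}-\gamma_{R/(2n)}\big).
\]
In the multilinear expansion of $G(\psi^R;R)$, every term containing $\gamma_{R/(2n)}$ is covered by \eqref{eq:cross}. Since $I<2-1/n$, we obtain
\begin{equation}\label{eq:psi}
|G(\psi^R;R)|\ge e^{-R(I+o(1))},\qquad\int\psi^R=0,\qquad\norm{\psi^R}_1\le2n,\qquad\norm{\psi^R}_\infty\to0 .
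\end{equation}

\emph{Step 2: the effect of $\psi^R$ at a fixed radius.} For fixed $y_2,\dots,y_n$, the function $y_1\mapsto\beta(y;r)$ is constant outside the union of the balls of radius $2r$ about $y_2,\dots,y_n$. Since $\psi^R$ has integral zero, we may subtract this constant when integrating over $y_1$. It follows that
\begin{equation}\label{eq:far}
|G(\psi^R,\phi_2,\dots,\phi_n;r)|\le Cr^d\norm{\psi^R}_\infty\prod_{i\ge2}\norm{\phi_i}_1 ,
\end{equation}
where $C$ depends only on $n$, $d$ and the $c_l$.

\emph{Step 3: many scales.} By induction on $h$, we choose $\psi_j$ and $r_j$ such that $b_j=G(\psi_j;r_j)\ne0$ and
\begin{equation}\label{eq:dominant}
\max_{|t_1|,\dots,|t_h|\le1}\Big|\,b_j^{-1}G\Big(\sum_{i\le h}t_i\psi_i;r_j\Big)-t_j^n\,\Big|<\frac12\qquad(1\le j\le h).
\end{equation}
Suppose this has been done for $h-1$; for $h=1$ there is nothing to assume. Take $\psi_h=\psi^R$ and $r_h=R$, with $R$ large.

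For $j<h$, each new term in the expansion of $G(\sum_it_i\psi_i;r_j)$ has $\psi^R$ in at least one slot. These terms tend to zero by \eqref{eq:psi} and \eqref{eq:far}, while $b_j$ is fixed. So the strict inequality \eqref{eq:dominant} persists.

For $j=h$, each term other than $t_h^nb_h$ has one of $\psi_1,\dots,\psi_{h-1}$ in some slot. The variances occurring in these functions are fixed, so they are at most $R/(2n)$ for large $R$. By \eqref{eq:cross} and \eqref{eq:psi}, these terms are $o(|b_h|)$. This completes the induction.

Finally, a nonzero solution of the system could be scaled so that $\max_i|t_i|=|t_j|=1$ for some $j$. This contradicts \eqref{eq:dominant}.
\end{proof}

\subsection{Generic mixtures}
The variances in Proposition \ref{prop:many} are very large and depend on $\theta$, and the coefficients have both signs. Analyticity removes all three defects.

\begin{proposition}\label{prop:generic}
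Let $\phi_0$ be a Gaussian combination, and let $K\ge(n+1)(p+1)^2$. For almost every $(a,v)\in\R^K\times(0,\infty)^K$, there is no $\theta\in\Theta$ such that
\[
P_\theta\Big(\phi_0+\sum_{j=1}^Ka_j\gamma_{v_j};\,r\Big)=0\qquad\text{for all }r>0 .
\]
\end{proposition}

\begin{proof}
The exceptional sets below are projections of $\sigma$-compact sets, so they are measurable. Put $h=p+1$.

\emph{The variances.} Let
\[
\Omega=(0,\infty)^{h(n+1)}\times\R^{h(n+1)}\times(0,\infty)^h .
\]
A point $\omega\in\Omega$ lists the variances and the coefficients of $h$ functions $\psi_1,\dots,\psi_h$, each a combination of $n+1$ Gaussians, together with radii $r_1,\dots,r_h$. Let $\Res(\theta,\omega)$ be the resultant of the $h$ forms
\[
t\longmapsto P_\theta\Big(\sum_it_i\psi_i;r_j\Big).
\]
It is real analytic on $\Theta\times\Omega$ by Lemma \ref{lem:analytic}. By Proposition \ref{prop:many}, $\Res(\theta,\cdot)\not\equiv0$ for every $\theta$. Lemma \ref{lem:dimension}(b) shows that, for almost every $(\omega_1,\dots,\omega_h)\in\Omega^h$, the open sets
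\[
\Theta_\ell=\{\theta\in\Theta:\Res(\theta,\omega_\ell)\ne0\}\qquad(1\le\ell\le h)
\]
cover $\Theta$. The points $\omega_1,\dots,\omega_h$ contain $h^2(n+1)\le K$ variances in total. By Fubini's theorem, for almost every $v\in(0,\infty)^K$ there is such a covering whose variances are the first $h^2(n+1)$ coordinates of $v$. Fix $v$ and $\omega_1,\dots,\omega_h$ of this kind.

\emph{The weights.} Write $\phi_a=\phi_0+\sum_ja_j\gamma_{v_j}$. Fix $\ell$, and let $\psi_i$ and $r_j$ be the data listed by $\omega_\ell$. It suffices to show that
\[
\mathcal N=\{a\in\R^K:\text{some }\theta\in\Theta_\ell\text{ satisfies }P_\theta(\phi_a;r_j)=0\text{ for }1\le j\le h\}
\]
has measure zero. Each $\psi_i$ is a combination of the $\gamma_{v_j}$, so there is a linear map $T:\R^h\to\R^K$ with $\phi_{a+Tt}=\phi_a+\sum_it_i\psi_i$. For fixed $a$, consider the equations
\[
P_\theta\Big(\phi_a+\sum_it_i\psi_i;\,r_j\Big)=0\qquad(1\le j\le h).
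\]
They are real analytic in $(\theta,t)\in\Theta_\ell\times\R^h$. For fixed $\theta$ they are polynomial in $t$, and their homogeneous parts of degree $n$ have resultant $\Res(\theta,\omega_\ell)\ne0$. So each $\theta\in\Theta_\ell$ admits only finitely many solutions $t$. Since $h-p=1$, Lemma \ref{lem:dimension}(a) shows that $\{t:a+Tt\in\mathcal N\}$ has measure zero. This holds for every $a$, and hence
\[
\operatorname{vol}(\mathcal N)=\int_{[0,1]^h}\int_{\R^K}\mathbf 1_{\mathcal N}(a+Tt)\,da\,dt=0 .\qedhere
\]
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
Let $d\ge1$ and $0\le q\le d-1$.
\begin{enumerate}
\item[(a)] Let $n\ge q+2$, $s\ge2$ and $K\ge(n+1)(s(nd+1)+1)^2$. For Lebesgue almost every $(a,v)\in(0,\infty)^{2K}$, the mixture \eqref{eq:mixture} with $K$ components is $(n,s)$-separating.
\item[(b)] Let $a_1,v_1,a_2,v_2,\dots$ be independent random variables with densities. Suppose that $0<a_j\le2^{-j}$, and that all $v_j$ lie in a fixed compact subinterval of $(0,\infty)$. Then almost surely the countable mixture \eqref{eq:mixture} is $(n,s)$-separating for all $n$ and $s$.
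\end{enumerate}
In particular, for almost every noise law in (b), and for all clouds $x,x'$ of size at least $q+2$,
\[
\rho_x=\rho_{x'}\iff\bar\beta_x=\bar\beta_{x'}\iff x\text{ and }x'\text{ are congruent}.
\]
For almost every noise law in (a), the same holds for all clouds of sizes between $q+2$ and $n$.
\end{theorem}

\begin{proof}
(a) Suppose that a mixture is not $(n,s)$-separating. Discard the zero coefficients from a nontrivial relation. What remains is a point $\theta\in\Theta$, for one of finitely many lists of sizes, with $P_\theta(\phi;\cdot)\equiv0$. Each list has maximum at most $n$ and has $p\le s(nd+1)$. Since $P_\theta$ is homogeneous, the normalization in \eqref{eq:mixture} plays no role. Apply Proposition \ref{prop:generic} with $\phi_0=0$ to each list.

(b) The mixture depends continuously in $L^1$ on the sequence $(a_j,v_j)_j$, and $\Theta$ is $\sigma$-compact. So failure to be $(n,s)$-separating is a Borel event. Choose $K$ as in (a), and condition on $(a_j,v_j)_{j>K}$. Proposition \ref{prop:generic} with $\phi_0=\sum_{j>K}a_j\gamma_{v_j}$ shows that the event has conditional probability zero. There are countably many pairs $(n,s)$.
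\end{proof}

Finitely many expected Betti numbers are enough to determine a cloud.

\begin{corollary}
Let the noise be $(n,2)$-separating. For almost every choice of $2nd+1$ radii $r_j$, the numbers $\bar\beta_x(r_1),\dots,\bar\beta_x(r_{2nd+1})$ distinguish any two non-congruent clouds of size $n$.
\end{corollary}

\begin{proof}
Apply Lemma \ref{lem:dimension}(b) to $\bar\beta_x(r)-\bar\beta_{x'}(r)$, on the open set of non-congruent pairs $(x,x')\in\R^{2nd}$.
\end{proof}

\section{Inverse stability of the expectation of the PWK vector}\label{sec:pwk}

Call a Borel weight $w$ of at most polynomial growth \emph{admissible} if, for some $\delta>0$, it has no zero on at least one of the two sets
\[
\{z:0\le z_1<z_2<\delta\},\qquad\{z:z_1\ge0,\ z_2-z_1>\delta\}.
\]
The constant, linear and arctangent weights of \cite{Ku18} are admissible. So is the indicator of either set. Thus the next theorem applies if we keep only the bars usually discarded as noise, and also if we keep only the long bars.

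\begin{theorem}\label{thm:pwk}
Let the noise be $(n,s)$-separating, and let $w$ be admissible. For any family of at most $s$ pairwise non-congruent clouds $x^l$ with sizes between $q+2$ and $n$, the vectors $\overline V(x^l)\in\Hk$ are linearly independent.

Consequently, let $\mathcal P$ and $\mathcal Q$ be laws of random clouds of these sizes which together are supported on at most $s$ congruence classes. Their perturbations have the same expected PWK vector if and only if $\mathcal P$ and $\mathcal Q$ give the same probability to each congruence class.
\end{theorem}

\begin{proof}
Suppose that $\sum_lc_l\overline V(x^l)=0$, and put $\rho=\sum_lc_l\rho_{x^l}$. Then the convolution of the finite signed measure $w\rho$ with a Gaussian vanishes. Taking Fourier transforms gives $w\rho=0$. Hence $\rho$ vanishes on all Borel subsets of one of the two sets above.

Fix $r,T>0$, and let
\[
A_T=\{z:0\le z_1\le r<z_2<T,\ z_2-z_1>1/T\}.
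\]
The number of points of $D(y)$ in $tA_T$ equals the number of points of $D(y/t)$ in $A_T$. By Lemma \ref{lem:analytic}, the function $t\mapsto\rho(tA_T)$ is analytic on $(0,\infty)$. It vanishes for all small $t$ in the first case, and for all large $t$ in the second. Therefore $\rho(A_T)=0$. Letting $T\to\infty$ gives $\sum_lc_l\bar\beta_{x^l}(r)=0$. Since $r$ was arbitrary, all the $c_l$ vanish.

For the second statement, take $c_l$ to be the difference of the two probabilities of the class of $x^l$.
\end{proof}

For the noise in Theorem \ref{thm:main}(b), this covers all finitely supported laws on clouds of size at least $q+2$. An example is the law of a random subsample, of such a size, from a finite data set.

\begin{theorem}\label{thm:holder}
Let the noise be $(n,2)$-separating, let $w$ be admissible, and let $\mathcal X\subset(\R^d)^n$ be compact. There are constants $c,C>0$ and $\alpha\ge1$ such that
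\[
c\,\dc(x,x')^\alpha\ \le\ \norm{\overline V(x)-\overline V(x')}_{\Hk}\ \le\ C\,\dc(x,x')\qquad(x,x'\in\mathcal X).
\]
\end{theorem}

\begin{proof}
For $x$ in a bounded set, the gradient in $x$ of $\prod_i\phi(y_i-x_i)$ is bounded by $C_1e^{-c_1|y|^2}$. Since $\norm{V(D(y))}_{\Hk}$ grows polynomially, $\overline V$ is Lipschitz on bounded sets. The copy of $x'$ that attains $\dc(x,x')$ lies in a bounded set depending only on $\mathcal X$, and it has the same value of $\overline V$ as $x'$. This gives the upper bound.

For the lower bound, apply Lemma \ref{lem:analytic} with $2n$ points to $G(y,y')=\langle V(D(y)),V(D(y'))\rangle_{\Hk}$. It shows that $\langle\overline V(x),\overline V(x')\rangle_{\Hk}$ is real analytic in $(x,x')$. Hence so is
\[
\Psi(x,x')=\norm{\overline V(x)-\overline V(x')}_{\Hk}^2 .
\]
By Theorem \ref{thm:pwk}, the zero set $Z$ of $\Psi$ is the set of congruent pairs. The \L ojasiewicz inequality \cite{BM88} states that, on a compact set, the absolute value of a real analytic function is at least a positive constant times a power of the distance to its zero set. Thus $\Psi\ge c_2\operatorname{dist}(\cdot,Z)^{2\alpha}$ on $\mathcal X\times\mathcal X$ for some $\alpha\ge1$. Finally, the triangle inequality gives $\dc(x,x')\le\sqrt2\operatorname{dist}((x,x'),Z)$.
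\end{proof}

\begin{corollary}
In the setting of Theorem \ref{thm:holder}, let $\widehat V_N$ be the mean of the PWK vectors of $N$ independent perturbations of an unknown $x\in\mathcal X$. There is a constant $C'$, independent of $x$, $N$ and $\eta\in(0,1)$, with the following property. With probability at least $1-\eta$, every minimizer $\hat x\in\mathcal X$ of $\|\widehat V_N-\overline V(\cdot)\|_{\Hk}$ satisfies
\[
\dc(\hat x,x)\le C'(\eta N)^{-1/(2\alpha)} .
\]
\end{corollary}

\begin{proof}
By minimality, $\|\overline V(\hat x)-\overline V(x)\|_{\Hk}\le2\|\widehat V_N-\overline V(x)\|_{\Hk}$. The second moment of the right side is $O(1/N)$, uniformly on $\mathcal X$. Apply Markov's inequality and Theorem \ref{thm:holder}.
\end{proof}

\section{Examples}\label{sec:examples}

\begin{example}[Perturbed lattice]
Let $L=\{1,\dots,m\}^2$ with $m\ge2$, as in \cite{Ku18}. Let $q=0$ or $q=1$, and let the noise be a separating mixture from Theorem \ref{thm:main}(b). Then every finite planar cloud with the same expected Betti curve as $L$ is a congruent copy of $L$. So the curve detects any vacancy, any interstitial point, and any displacement that changes the congruence class. The lattice has symmetries and many repeated distances, so results about generic clouds say nothing about it. Note that here the noise is fixed and the cloud varies, whereas the lattice experiment in \cite{Ku18} fixes the cloud and varies the noise.
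\end{example}

\begin{example}[Bounded noise never suffices]\label{ex:bounded}
Let the noise have any law of bounded support, and let $n\ge4$. Place two clouds on the first coordinate axis, with successive gaps
\[
T\cdot(1,2,3,\dots,n-1)\qquad\text{and}\qquad T\cdot(2,1,3,\dots,n-1).
\]
They are not congruent. For large $T$, every perturbation $y$ of either cloud satisfies $(y_i-y_j)\cdot(y_l-y_j)<0$ whenever $i<j<l$. That is, $y_j$ lies in the ball with diameter $y_iy_l$.

A set of indices therefore spans a simplex of the nerve at radius $r$ exactly when its extreme indices $i,l$ satisfy $|y_i-y_l|\le2r$. In that case the whole interval of indices from $i$ to $l$ does too. So the link of the first vertex is empty or a simplex. Removing the vertices in order shows that every component of the nerve is contractible, and the diagrams in positive degree are empty.

In degree $0$, the diagram consists of the points $(0,|y_{i+1}-y_i|/2)$. The law of each of them depends only on the corresponding gap. Hence the two clouds have the same expected diagram in every degree.
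\end{example}

\section{Conclusion}

For almost every Gaussian scale mixture with enough components, the expected persistence diagram in a single degree $q\le d-1$ is a complete invariant of clouds with between $q+2$ and $n$ points. The same is true of the expected PWK vector with an admissible weight, and its inverse is H\"older continuous on bounded sets. In this model, the quantity estimated in \cite{Ku18} therefore carries the full shape of the underlying cloud.

The results have clear limits. The noise must be known. We do not identify an explicit separating mixture, and our bound on the number of components is probably far from optimal. In particular, we do not know whether one Gaussian suffices. Laws supported on infinitely many shapes, such as the Mat\'ern processes of \cite{Ku18}, are not covered. Finally, Example \ref{ex:bounded} indicates that for small noise some of the information is carried by rare events, so the constants in Theorem \ref{thm:holder} can be poor. It would be useful to know which noise level makes them best.

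\end{document}
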